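# Estimating the worst-case quantile over all copulas with bounded density, at a cost independent of the number of inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the marginal distributions of the inputs of a computer model are known, a conservative risk indicator is obtained by minimizing an output quantile over a family of copulas. Benoumechiara, Michel, Saint-Pierre and Bousquet proved that a grid search estimates this minimum consistently, for a compact parametric family with continuous densities and under regularity assumptions on the output. We treat the family of all copulas with density at most $M$, which contains any such parametric family when $M$ is large enough. For any measurable model, $O(M^2\log^3M\,\varepsilon^{-6})$ runs give a conservative estimate of the minimum quantile with an error $\varepsilon$ on its level, whatever the number $d$ of inputs. For fixed $d$, the exponent $6$ drops to $4$, up to a logarithm. The method also simulates from a nearly worst copula, and it is consistent without any regularity assumption. The exponent $2$ of $M$ is optimal. For $d\ge3$ and $M$ large enough, every algorithm needs $\varepsilon^{-5/2+o(1)}$ runs, so the usual Monte Carlo rate cannot be reached.

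## 1 Introduction

The safety of an industrial component is often assessed by propagating random inputs $X_1,\dots,X_d$ through a numerical model $\eta$ and comparing a low quantile of the output with a limit value. The model is a black box, and the cost of a study is the number of times it is run. Tests usually document each input separately and say little about the dependence between inputs. It is then natural to look for the dependence that makes the quantile smallest.

Benoumechiara, Michel, Saint-Pierre and Bousquet [7] restrict this search to a family of copulas $(C_\theta)$ indexed by a compact set $\Theta\subset\mathbb R^p$. They draw a Monte Carlo sample at each node of a grid on $\Theta$ and keep the smallest empirical quantile. Their Theorem 1 states that this estimator is consistent under three assumptions:

- **(A)** the copula density $c_\theta(u)$ is jointly continuous on $\Theta\times[0,1]^d$;
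- **(B)** the output distribution functions are continuous;
- **(C)** these functions are strictly increasing, with a modulus of increase that is uniform in $\theta$.

If in addition **(D)** the minimizer is unique, it is also estimated consistently. No rate is given. For a vine copula, the size of the grid is exponential in $d^2$. This leads these authors to a greedy heuristic, and they name the reduction of the cost and the link with multimarginal optimal transport as directions for further work.

Outside parametric families, bounds over all copulas have mostly been studied for explicit models such as sums; see [10] and the recent account [9]. Multimarginal transport can be solved efficiently for structured costs [2]. For a black-box cost and marginals with $r$ atoms, however, estimating the optimal value to a fixed accuracy takes $\Omega(r^{d-1})$ evaluations [5, Theorem 7.4]. Some restriction on the dependence is therefore needed. Lam [15] obtains expansions of the worst case in shrinking neighborhoods of independence. Glasserman and Yang [12] use an entropy penalty for two marginals. Transport under an upper bound on the density was studied by Korman, McCann and Seis [13, 14]. To our knowledge, no bound on the number of runs that is independent of $d$ was known for the worst case over such a nonparametric family.

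This article provides such a bound. The only feature of (A) that we keep is a bound $M$ on the copula density. The parametric form and assumptions (B) and (C) are dropped, and convergence in probability is replaced by a finite-sample guarantee. The key fact is that a copula with bounded density is nearly independent inside a random block of coordinates (Proposition 1). The inputs can thus be merged into a number of blocks that does not depend on $d$.

Several ingredients are borrowed. Random partitions of coordinates come from junta testing [11], the sampling of a small subproblem from dense constraint satisfaction [1], and replicated designs from sensitivity analysis [17]. Proposition 1 combines an entropy increment argument, as in [18], with an inequality of the type known as entropic independence [3]. Approximate independence of typical marginals is also the subject of [4].

Section 2 presents the estimator and the main theorem. Section 3 gives lower bounds on the cost, and Section 4 discusses what remains open. The proofs are in Appendices A and B. Throughout, $a\lesssim b$ means $a\le\kappa b$ for an absolute constant $\kappa$, and $[m]=\{1,\dots,m\}$.

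## 2 Minimization of the output quantile under a density bound

### 2.1 General framework

Let $d\ge2$, let $\eta:\mathbb R^d\to\mathbb R$ be Borel, and let $F_1,\dots,F_d$ be the marginal distribution functions. Put
$$h(u)=\eta\big(F_1^{-1}(u_1),\dots,F_d^{-1}(u_d)\big),\qquad u\in(0,1)^d .$$
A copula $C$ is viewed as a probability measure on $(0,1)^d$ with uniform marginals, and is identified with its density $c$ when it has one. The distribution function and the quantile function of the output are
$$G_C(y)=C(h\le y),\qquad G_C^{-1}(\alpha)=\inf\{y:G_C(y)\ge\alpha\}.$$

### 2.2 A nonparametric family of copulas

For $M\ge2$, let $\mathcal C_M$ be the set of all copulas with density at most $M$. Define
$$Q_M(\alpha)=\inf_{C\in\mathcal C_M}G_C^{-1}(\alpha),\qquad \overline G(y)=\max_{C\in\mathcal C_M}G_C(y).$$
The maximum exists because $\mathcal C_M$ is weakly compact in $L^2$. The increments of $\overline G$ are at most $M$ times those of the output distribution function under independence. Hence $\overline G$ is itself a distribution function, and
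$$Q_M(\alpha)\le y\iff \overline G(y)\ge\alpha. \tag{1}$$
In particular, $Q_M$ is left-continuous, and the set of worst copulas
$$\mathcal C^*=\{C\in\mathcal C_M:G_C^{-1}(\alpha)=Q_M(\alpha)\}=\{C\in\mathcal C_M:G_C(Q_M(\alpha))\ge\alpha\}$$
is not empty.

Every family satisfying (A) lies in some $\mathcal C_M$. A vine with at most $s$ non-independent pair-copulas, each with density at most $b$, lies in $\mathcal C_{b^s}$. This holds whatever the dimension, the vine structure and the pairs concerned.

### 2.3 Estimation with a replicated design

Fix integers $2\le K\le d$, $m\ge2$ and $n\ge1$.

**Algorithm 1.**

1. *Blocks.* If $K=d$, put $B_k=\{k\}$. Otherwise, assign each input independently and uniformly to one of the blocks $B_1,\dots,B_K$. Empty blocks are allowed.
2. *Levels.* For each $k$, draw independent uniform points $\xi_{k,1},\dots,\xi_{k,m}$ in $(0,1)^{B_k}$. For $a\in[m]^K$, let $\xi(a)\in(0,1)^d$ be the point whose $k$th block is $\xi_{k,a_k}$.
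3. *Runs.* Draw $a^1,\dots,a^n$ independently and uniformly in $[m]^K$. Put $U_i=\xi(a^i)$ and evaluate $Y_i=h(U_i)$.
4. *Weights.* Let $\mathcal W$ be the set of $w\in[0,M]^n$ such that $\sum_{i:\,a^i_k=l}(w_i-1)=0$ for all $k\in[K]$ and $l\in[m]$. Define
$$\widehat G(y)=\max_{w\in\mathcal W}\frac1n\sum_{i=1}^nw_i\mathbf 1_{Y_i\le y}. \tag{2}$$

The linear program (2) is feasible, since $w\equiv1$ belongs to $\mathcal W$. Every $w\in\mathcal W$ has sum $n$, so $\widehat G$ is a distribution function with jumps at the $Y_i$. Its quantiles are found by bisection, with $O(1+\log n)$ linear programs whose sizes do not depend on $d$.

Given $0<\varepsilon<\alpha<1$ and an odd integer $R$, our estimator $\widehat Q$ is the median of $R$ independent copies of $\widehat G^{-1}(\alpha-\varepsilon/2)$. It uses $nR$ runs, all chosen in advance.

The algorithm also produces a dependence structure. For a threshold $y$, run Algorithm 1 and select a maximizer $w$ of (2) by a fixed rule. Draw an index $I$ with probabilities $w_i/n$ and return $U_I$. Let $C_y$ be the unconditional law of this point, and put $\widehat C=C_{\widehat Q}$. Each draw from $\widehat C$ uses a fresh design and costs $n$ runs.

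### 2.4 Consistency and cost of the estimators

**Theorem 1.** *There is an absolute constant $A$ with the following property. Let $d\ge2$, $M\ge2$, $0<\varepsilon<\alpha<1$ and $0<\delta\le1/2$. Take*
$$K=\min\Big(d,\Big\lceil\frac{A\log^3M}{\varepsilon^2}\Big\rceil\Big),\qquad m=\Big\lceil\frac{AM}{\varepsilon^2}\Big\rceil,\qquad n=\Big\lceil\frac{AMm(K+\log m)}{\varepsilon^2}\Big\rceil,$$
*and let $R$ be the smallest odd integer with $R\ge8\log(1/\delta)$. The total number of runs then satisfies*
$$nR\lesssim\frac{M^2}{\varepsilon^4}\Big(\min\Big(d,\frac{\log^3M}{\varepsilon^2}\Big)+\log\frac M\varepsilon\Big)\log\frac1\delta\ \lesssim\ \frac{M^2\log^3M}{\varepsilon^6}\log\frac1\delta .$$
*For all marginal distributions and every Borel model $\eta$:*

*(i) The law $\widehat C$ always belongs to $\mathcal C_M$. With probability at least $1-\delta$,*
$$Q_M(\alpha-\varepsilon)\le\widehat Q\le Q_M(\alpha)\qquad\text{and}\qquad G_{\widehat C}(\widehat Q)\ge\alpha-2\varepsilon .$$

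*(ii) As $\varepsilon,\delta\to0$, the estimator $\widehat Q$ tends to $Q_M(\alpha)$ in probability. The distance from $\widehat C$ to $\mathcal C^*$, in the uniform norm on distribution functions, tends to $0$ in probability.*

*(iii) If $\mathcal C^*$ has a single element $C^*$, then $\widehat C\to C^*$ in total variation, in probability.*

The proof is in Appendix A.

With $N$ runs, the error on the level is thus $O(N^{-1/6})$ uniformly in $d$, and $O((\log N/N)^{1/4})$ for fixed $d$. The same rates hold for $|\widehat Q-Q_M(\alpha)|$ when $Q_M$ is Lipschitz near $\alpha$. The error is on the safe side: $\widehat Q$ is a lower confidence bound for the output quantile, simultaneously for all copulas in $\mathcal C_M$.

Letting $M$ grow gives a consistent estimator for the unrestricted problem, which [7] poses and then replaces by a parametric one. Let $Q_\infty(\alpha)$ be the infimum of $G_C^{-1}(\alpha)$ over all copulas, including singular ones.

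**Corollary 1.** *Let $\eta$ be continuous. If $M\to\infty$ and $\varepsilon,\delta\to0$, then $\widehat Q\to Q_\infty(\alpha)$ in probability at every continuity point $\alpha$ of the monotone function $Q_\infty$.*

One may also want the minimum over a given parametric family. Importance sampling on the same design then gives the conclusions of [7, Theorem 1] without (B) and (C). Put $\widehat G_\theta(y)=n^{-1}\sum_ic_\theta(U_i)\mathbf 1_{Y_i\le y}$.

**Corollary 2.** *Assume (A). There are numbers $\omega=\omega(m,n)$, independent of $\eta$ and tending to $0$ as $m,n\to\infty$, with the following property. Let $\widetilde Q$ be the smallest $Y_i$ such that $\widehat G_\theta(Y_i)\ge\alpha-\sqrt\omega$ for some $\theta$, and let $\widetilde\theta$ be such a parameter. If there is none, take $\widetilde Q=+\infty$ and any $\widetilde\theta$. Then, in probability, $\widetilde Q\to\min_\theta G_{C_\theta}^{-1}(\alpha)$ and the distance from $\widetilde\theta$ to the set of minimizers tends to $0$.*

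## 3 Lower bounds on the computational cost

Take uniform marginals. Let $N(\alpha,\varepsilon,M,d)$ be the least number of runs with which some algorithm returns, for every Borel $\eta$ and with probability at least $2/3$, a value in $[Q_M(\alpha-\varepsilon),Q_M(\alpha)]$. The algorithm may be randomized, and may choose each input after seeing the previous outputs.

**Theorem 2.** *(i) For every $d\ge2$,*
$$\lim_{\varepsilon\to0}\ \limsup_{M\to\infty}\ \frac{\log\sup_{\alpha\in(\varepsilon,1)}N(\alpha,\varepsilon,M,d)}{\log M}=2 .$$

*(ii) Let $d\ge3$, $\alpha\in(0,1)$ and $M>2/\min(\alpha,1-\alpha)^2$. For all small enough $\varepsilon$,*
$$N(\alpha,\varepsilon,M,d)\gtrsim\frac{(\alpha/\varepsilon)^{5/2}}{\log^{14}(1/\varepsilon)} .$$

The proof is in Appendix B.

Part (i) shows that the power of $M$ in Theorem 1 cannot be lowered. Its lower half is a short reduction to a theorem of Azarmehr, Behnezhad, Roghani and Rubinstein [6] on matchings. Part (ii) is proved directly, by the method of priors with matching moments [16]. For one known copula, $O(\varepsilon^{-2})$ runs suffice, so the worst-case problem is polynomially harder.

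## 4 Conclusion and discussion

A bound on the copula density is enough to make the worst-case quantile of an arbitrary black box computable at a polynomial cost, with a number of runs that does not grow with the number of inputs. No copula family, vine structure or set of influential pairs has to be selected.

Three limitations should be kept in mind.

- The exponent of $1/\varepsilon$ is not determined. In the setting of Theorem 2(ii), it lies between $5/2$ and $4$ for fixed $d$, and between $5/2$ and $6$ uniformly in $d$.
- The bound $M$ limits the total amount of dependence. Strong dependence among all the inputs requires $M$ to be exponential in $d$. Unbounded densities, which (A) also excludes, are reached only through Corollary 1.
- The constants have not been optimized, and the method has not been tested numerically.

## Appendix A. Proof of the consistency and cost results

We use the standard inequalities of Khintchine, Hoeffding, Bernstein and Efron–Stein, together with symmetrization, contraction and the variational formula for relative entropy; see [8].

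### A.1 Additive functions and duality

In this subsection, $\mu=\mu_1\otimes\dots\otimes\mu_K$ is a product probability with full support on a finite set, and $\mu(\cdot)$ denotes expectation. A function is *additive* if $g=b+\sum_kg_k$, where $b$ is a constant and $g_k$ is a centered function of the $k$th coordinate.

**Lemma 1.** *If $g$ is additive and $\mu|g|\le1$, then $|b|\le1$ and*
$$\sum_k\mu\big(g_k^2\mathbf 1_{|g_k|\le12}\big)+\sum_k\mu\big(|g_k|\mathbf 1_{|g_k|>12}\big)\lesssim1 .$$

*Proof.* We have $|b|=|\mu(g)|\le1$, so $\mu|\sum g_k|\le2$. Put $Z=(\sum g_k^2)^{1/2}$. Symmetrization and Khintchine's inequality give $\mu(Z)\le4\sqrt2<6$. Since $e^{-t^2}\ge1-t$ for $t\ge0$,
$$\prod_k\mu\big(e^{-g_k^2/144}\big)=\mu\big(e^{-Z^2/144}\big)\ge\tfrac12 .$$
Hence $\sum_k\mu(1-e^{-g_k^2/144})\le\log2$. This bounds the first sum, because $1-e^{-t}\ge t/2$ on $[0,1]$.

The events $\{|g_k|>12,\ |g_l|\le12\text{ for all }l\ne k\}$ are disjoint, and $\mu(Z\le12)\ge1/2$. By independence, the second sum is at most $2\mu(Z)$. ∎

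For $f$ with values in $[0,1]$, let $V_\mu(f)$ be the maximum of $\mu(cf)$ over the functions $0\le c\le M$ such that $c\mu$ has the same $K$ marginals as $\mu$. Put $\psi_g=g+M(f-g)_+$. Since $M\ge2$ and $f\ge0$, we have pointwise
$$\psi_g\ge|g|,\qquad \psi_g\ge cf-(c-1)g\quad\text{whenever }0\le c\le M. \tag{3}$$

**Lemma 2.** *There is an additive $g$ such that $V_\mu(f)=\mu(\psi_g)$ and*
$$|g_k|\le1\ \text{ for all }k,\qquad\mu(g^2)\lesssim1,\qquad\operatorname{Var}_\mu(\psi_g)\lesssim M .$$
*In particular, every function $0\le c\le M$ satisfies*
$$V_\mu(f)\ge\mu(cf)-\mu\big((c-1)g\big). \tag{4}$$

*Proof.* Linear programming duality gives
$$V_\mu(f)=\max_{0\le c\le M}\ \inf_{g\text{ additive}}\mu\big(cf-(c-1)g\big)=\min_{g\text{ additive}}\mu(\psi_g).$$
Take a minimizer, fix $k$, and let $r=g-g_k$. For each value $x_k$ of the $k$th coordinate, consider the function
$$t\mapsto t+M\,\mathbb E\big(f(x_k,\cdot)-r-t\big)_+,$$
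where the expectation is over the other coordinates. It is minimized by the $(1-1/M)$-quantile of $f(x_k,\cdot)-r$. This quantile lies in $[q,q+1]$, where $q$ is the same quantile of $-r$. We can therefore replace $g_k$ by a function of oscillation at most $1$ and keep a minimizer.

Doing this for each $k$ in turn and then centering gives $|g_k|\le1$. By (3), $\mu|g|\le V_\mu(f)\le1$. Lemma 1 then gives $\mu(g^2)\lesssim1$.

For the variance, note that $M\mu((f-g)_+)=V_\mu(f)-b\le2$. Let $\phi(t)=(-t-3)_+$. The function $(f-g)_+-\phi(g)$ lies in $[0,4]$ and has mean at most $2/M$, so its variance is at most $8/M$. The Efron–Stein inequality and independence give
$$\operatorname{Var}\phi(g)\le\sum_k\mu\big((\phi(g)-\phi(g-g_k))^2\big)\le\sum_k\mu(g_k^2)\,\mu(g-g_k<-2)\lesssim\mu(g<-1)\le\frac2M .$$
Thus $\operatorname{Var}(\psi_g)\lesssim M$. Finally, (4) follows from (3). ∎

### A.2 Entropy of a random block

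We keep the finite product $\mu$ and identify a probability $\nu$ with its density with respect to $\mu$. Its marginal densities are written $\nu_j$, and $\mathrm{KL}$ is the relative entropy.

**Lemma 3.** *Let $\Lambda\ge2$ and let $\nu\le\Lambda$ be a probability density. Let $\phi_j$ be a function of the $j$th coordinate, and put $\Phi=\sum_j(\phi_j-\mu(\phi_j))$. Then*
$$\nu(\Phi^2)\lesssim\log\Lambda\,\sum_j\big(\nu(\phi_j^2)+\mu(\phi_j^2)\big).$$

*Proof.* Put $\Delta_j=\phi_j(x_j)-\phi_j(x'_j)$, $S=\sum\Delta_j$ and $W=\sum\Delta_j^2$. By Jensen's inequality, for any $t>0$,
$$\nu(\Phi^2)\le(\nu\otimes\mu)(S^2)\le t\,(\nu\otimes\mu)(W)+\Lambda\,(\mu\otimes\mu)\big((S^2-tW)_+\big).$$
Under $\mu\otimes\mu$, the $\Delta_j$ are independent and symmetric. Given their absolute values, Hoeffding's inequality bounds the probability of $S^2>sW$ by $2e^{-s/2}$. Integrating over $s\ge t$, the last term is at most $4\Lambda e^{-t/2}(\mu\otimes\mu)(W)$. Take $t=2\log\Lambda$ and use $\Delta_j^2\le2\phi_j(x_j)^2+2\phi_j(x_j')^2$. ∎

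**Lemma 4.** *Let $\Lambda\ge2$, and let $\nu,\nu'\le\Lambda$ be probability densities with $\nu'_j=1$ for all $j$. Then*
$$\sum_j\mathrm{KL}(\nu_j\,\|\,\mu_j)\lesssim\log^2\Lambda\cdot\mathrm{KL}(\nu\,\|\,\nu').$$

*Proof.* Take $\phi_j=(\nu_j-1)/(\nu_j+1)$ and put $T=\sum_j\mu\big((\nu_j-1)^2/(\nu_j+1)\big)$. Then
$$\nu(\Phi)-\nu'(\Phi)=T,\qquad\sum_j\big(\nu(\phi_j^2)+\mu(\phi_j^2)\big)=T,\qquad\sum_j\big(\nu'(\phi_j^2)+\mu(\phi_j^2)\big)\le2T .$$
Recall that $\mu((\sqrt\nu-\sqrt{\nu'})^2)\le\mathrm{KL}(\nu\|\nu')$. The Cauchy–Schwarz inequality and Lemma 3 give
$$T^2\le\mu\big((\sqrt\nu-\sqrt{\nu'})^2\big)\cdot2\big(\nu(\Phi^2)+\nu'(\Phi^2)\big)\lesssim\mathrm{KL}(\nu\|\nu')\,T\log\Lambda .$$
It remains to use $t\log t-t+1\lesssim\log\Lambda\cdot(t-1)^2/(t+1)$ for $0\le t\le\Lambda$. ∎

**Proposition 1.** *Let $M\ge2$, and let $c$ be a density with $1/2\le c\le M$ and $c_j=1$ for all $j$. For a set $S$ of coordinates, let $D(S)$ be the relative entropy of the $S$-marginal of $c\mu$ with respect to that of $\mu$. If $S_p$ contains each coordinate independently with probability $p\le1/2$, then*
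$$\mathbb E\,D(S_p)\lesssim p^2\log^3M .$$

*Proof.* Let $X$ have law $c\mu$, and let $I$ denote mutual information. For disjoint sets $S$ and $T$,
$$I(X_S;X_T)=D(S\cup T)-D(S)-D(T),$$
and $D(\{j\})=0$. The polynomial $\varphi(p)=\mathbb E\,D(S_p)$, $p\in[0,1]$, therefore has derivative
$$\varphi'(p)=\sum_j\mathbb E\,I\big(X_j;X_{S_p\setminus\{j\}}\big).$$
This is nonnegative and nondecreasing in $p$. So $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi(1)\le\log M$.

Apply Lemma 4 on the coordinates in $T$. Take for $\nu$ the law of $X_T$ given $X_S$, and for $\nu'$ the law of $X_T$. Since $1/2\le c\le M$, we can take $\Lambda=2M$. Averaging over $X_S$ gives
$$\sum_{j\in T}I(X_j;X_S)\lesssim\log^2M\cdot I(X_S;X_T).$$
Now place each coordinate independently in $S$ with probability $p$, in $T$ with probability $1/2$, and otherwise in neither. The left side has expectation $\varphi'(p)/2$. By convexity,
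$$\mathbb E\,I(X_S;X_T)\le\varphi(\tfrac12+p)-\varphi(\tfrac12)\le2p\log M .$$
Hence $\varphi'(p)\lesssim p\log^3M$ on $[0,1/2]$, and we integrate. ∎

### A.3 Error of the replicated design

For a Borel function $f:(0,1)^d\to[0,1]$, put
$$V=V(f)=\max_{c\in\mathcal C_M}\int cf,\qquad\widehat V=\max_{w\in\mathcal W}\frac1n\sum_iw_if(U_i).$$

**Proposition 2.** *For every such $f$,*
$$\mathbb E|\widehat V-V|\lesssim\mathbf 1_{K<d}\sqrt{\frac{\log^3M}K}+\sqrt{\frac Mm}+\sqrt{\frac{Mm(K+\log m)}n}.$$

*Proof.* Each $U_i$ is uniform. Replacing $f$ by $f'$ thus changes $V$ by at most $M\|f-f'\|_1$, and changes $\widehat V$ by at most the same amount in mean. So we may assume that $f$ is constant on the cells of a regular grid. Averaging a density over these cells preserves $\mathcal C_M$ and $\int cf$. We may therefore replace $(0,1)^d$ by a finite product set with its uniform measure $\mu$, and then $V=V_\mu(f)$.

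We introduce two intermediate values. Let $V_B$ be the value of the same problem when $\mu$ is regarded as a product of $K$ factors, one for each block. Let $\pi$ be the uniform measure on $[m]^K$, and let $V_\xi=V_\pi(f\circ\xi)$.

Let $\phi=\sum_{S\subset[K]}\phi_S$ be the orthogonal (Hoeffding) decomposition of a function $\phi$ with respect to the blocks. The points $\xi(a)$ and $\xi(a')$ share the blocks on which $a$ and $a'$ agree, and their other blocks are independent. Hence, given the blocks,
$$\mathbb E\big[\phi(\xi(a))\phi(\xi(a'))\big]=\sum_S\mu(\phi_S^2)\,\mathbf 1_{a_S=a'_S}. \tag{5}$$
In particular, the covariance of $\phi(U_1)$ and $\phi(U_2)$ is $\sum_{S\ne\emptyset}m^{-|S|}\mu(\phi_S^2)$. Therefore
$$\mathbb E\Big(\frac1n\sum_i\phi(U_i)-\mu(\phi)\Big)^2\le\Big(\frac1n+\frac1m\Big)\operatorname{Var}_\mu(\phi). \tag{6}$$

*Step 1: upward deviations.* Let $g$ be given by Lemma 2 for $V$. The function $g\circ\xi$ is additive on $[m]^K$, so $\sum_i(w_i-1)g(U_i)=0$ for all $w\in\mathcal W$. By (3), $\widehat V\le n^{-1}\sum_i\psi_g(U_i)$. Then (6) gives
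$$\mathbb E(\widehat V-V)_+\lesssim\sqrt{M/m+M/n}.$$
Since $|\widehat V-V|=2(\widehat V-V)_++(V-\widehat V)$, it remains to bound from above the expectations of $V-V_B$, $V_B-V_\xi$ and $V_\xi-\widehat V$.

*Step 2: blocks.* If $K=d$, then $V_B=V$. Otherwise, let $c$ be optimal for $V$, and define $D$ as in Proposition 1 from $\bar c=(1+c)/2$. Let $g$ be given by Lemma 2 for $V_B$. We use (4), the variational formula for entropy, and $e^x\le1+x+x^2$ on $[-1,1]$. For $0<t\le1$, they give
$$V-V_B\le2\sum_k\mu(\bar cg_k)\le\frac2t\sum_k\big(D(B_k)+\log\mu(e^{tg_k})\big)\le\frac2t\sum_kD(B_k)+2t\,\mu(g^2).$$
Each $B_k$ has the law of $S_{1/K}$. By Proposition 1,
$$\mathbb E(V-V_B)\lesssim\frac{\log^3M}{Kt}+t .$$
Take $t=(\log^3M/K)^{1/2}$ if this is at most $1$, and use $V-V_B\le1$ otherwise.

*Step 3: levels.* Condition on the blocks, and let $c$ be optimal for $V_B$. The components $\phi_S$ of $\phi=c-1$ vanish for $|S|\le1$, and $\mu(\phi^2)\le M$. Let $\Pi$ be the orthogonal projection of $L^2(\pi)$ onto the additive functions. Its kernel is $1+\sum_k(m\mathbf 1_{a_k=a'_k}-1)$. By (5),
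$$\mathbb E\|\Pi(\phi\circ\xi)\|_2^2=\sum_{|S|\ge2}\mu(\phi_S^2)\frac{1+|S|(m-1)}{m^{|S|}}\le\frac{2M}m .$$
Lemma 2 on $[m]^K$ gives an additive $g$ with $\|g\|_2\lesssim1$ and
$$V_\xi\ge\pi\big((cf)\circ\xi\big)-\|g\|_2\,\|\Pi(\phi\circ\xi)\|_2 .$$
The first term has expectation $V_B$. Hence $\mathbb E(V_B-V_\xi)\lesssim\sqrt{M/m}$.

*Step 4: runs.* Condition also on $\xi$, and write $f$ for $f\circ\xi$. Put $\tau^2=Mm(K+\log m)/n$. We may assume that $\tau\le1$. Let $\pi_n$ be the empirical measure of $a^1,\dots,a^n$, and let $c$ be optimal for $V_\xi$. Let $\mathcal G$ be the set of additive $g$ with $\pi|g|\le1$, and put
$$\Delta_1=\sup_{g\in\mathcal G}\big|\pi_n|g|-\pi|g|\big|,\qquad\Delta_2=\sup_{g\in\mathcal G}\big|\pi_n((c-1)g)\big| .$$
We claim that $\mathbb E\Delta_1+\mathbb E\Delta_2\lesssim\tau$.

Note that $\pi((c-1)g)=0$ for additive $g$. By symmetrization, and contraction for $\Delta_1$, it suffices to show that
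$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_i\sigma_i\chi(a^i)g(a^i)\Big|\lesssim\tau\qquad\text{for }\chi=1\text{ and }\chi=c-1, \tag{7}$$
where the $\sigma_i$ are independent random signs. In both cases, $|\chi|\le M$, and the conditional mean of $\chi^2$ given any one coordinate is at most $M$. Put
$$Z_{k,l}=\frac mn\sum_i\sigma_i\chi(a^i)\mathbf 1_{a^i_k=l}.$$
This is a sum of independent centered terms bounded by $Mm/n$, and its variance is at most $Mm/n$. The average in (7) equals
$$\frac bm\sum_lZ_{1,l}+\frac1m\sum_{k,l}g_k(l)Z_{k,l}.$$
Split each $g_k$ at height $12$ and use Lemma 1. The supremum in (7) is then at most a constant times
$$\Big(\frac1m\sum_{k,l}Z_{k,l}^2\Big)^{1/2}+\max_{k,l}|Z_{k,l}| .$$
The first term has mean at most $\sqrt{KMm/n}\le\tau$. By Bernstein's inequality and a union bound, the second has mean
$$\lesssim\sqrt{\frac{Mm\log(Km)}n}+\frac{Mm\log(Km)}n\le2\tau .$$
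This proves the claim.

By linear programming duality, $\widehat V=\pi_n(\psi_g)$ for some additive $g$. By (3), $\pi_n|g|\le\widehat V\le1$. If $\Delta_1\le1/2$, it follows that $\pi|g|\le2$, and (3) then gives $\widehat V\ge\pi_n(cf)-2\Delta_2$. If $\Delta_1>1/2$, we use $V_\xi-\widehat V\le1$. In both cases,
$$V_\xi-\widehat V\le|\pi_n(cf)-\pi(cf)|+2\Delta_1+2\Delta_2 .$$
The first term has mean at most $\sqrt{M/n}$. Hence $\mathbb E(V_\xi-\widehat V)\lesssim\tau$. ∎

### A.4 Proofs of Theorem 1 and its corollaries

*Proof of Theorem 1.* The bound on $nR$ follows from the choice of parameters. Apply Proposition 2 to $f=\mathbf 1_{h\le y}$. If $A$ is large enough, then $K\ge2$ and
$$\mathbb E|\widehat G(y)-\overline G(y)|\le\varepsilon/16\qquad\text{for all }y. \tag{8}$$

(i) Let $\hat q=\widehat G^{-1}(\alpha-\varepsilon/2)$. By (1), (8) and Markov's inequality,
$$\mathbb P\big(\hat q>Q_M(\alpha)\big)=\mathbb P\big(\widehat G(Q_M(\alpha))<\alpha-\varepsilon/2\big)\le1/8 .$$
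In the same way, $\mathbb P(\hat q\le y)\le1/8$ for every $y<Q_M(\alpha-\varepsilon)$. So $\hat q$ lies in $[Q_M(\alpha-\varepsilon),Q_M(\alpha)]$ with probability at least $3/4$. By Hoeffding's inequality, the median $\widehat Q$ lies there with probability at least $1-e^{-R/8}\ge1-\delta$.

For a Borel set $E$ of Lebesgue measure $|E|$,
$$C_y(E)=\mathbb E\Big[\frac1n\sum_iw_i\mathbf 1_E(U_i)\Big]\le M|E| .$$
If $E$ depends on one coordinate only, the constraints defining $\mathcal W$ allow us to replace $w$ by $1$, so that $C_y(E)=|E|$. Hence $C_y\in\mathcal C_M$. Moreover,
$$G_{C_y}(y)=\mathbb E\widehat G(y)\ge\overline G(y)-\varepsilon/16 .$$
When $\widehat Q\ge Q_M(\alpha-\varepsilon)$, this gives $G_{\widehat C}(\widehat Q)\ge\alpha-2\varepsilon$.

(ii) The convergence of $\widehat Q$ follows from (i) and the left-continuity of $Q_M$. Put $q=Q_M(\alpha)$. By (i), $G_{\widehat C}(q)\ge\alpha-2\varepsilon$ with probability at least $1-\delta$. It is therefore enough to consider a deterministic sequence $c^{(l)}\in\mathcal C_M$ with $\liminf_l G_{c^{(l)}}(q)\ge\alpha$.

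Every subsequence has a further subsequence that converges weakly in $L^2$, and the limit lies in $\mathcal C^*$. Weak convergence implies pointwise convergence of the distribution functions of the copulas. This convergence is uniform, because these functions are $1$-Lipschitz in each variable.

(iii) We first show that $c^*\in\{0,M\}$ almost everywhere, by the perturbation argument of [13]. Otherwise, $E=\{t\le c^*\le M-t\}$ has positive measure for some $t>0$. Let $e_1,e_2$ be the first two basis vectors. Translations are continuous in $L^1$. So for small $s>0$, there is a set $E'$ of positive measure and diameter less than $s$ such that the four disjoint sets
$$E',\qquad E'+se_1,\qquad E'+se_2,\qquad E'+se_1+se_2$$
lie in $E$. Let $\chi$ take the values $1,-1,-1,1$ on these sets, and $0$ elsewhere. All marginals of $\chi$ vanish, so $c^*\pm t\chi\in\mathcal C_M$. One of these two densities gives $\{h\le q\}$ probability at least $\alpha$, which contradicts uniqueness.

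The sequence in (ii) converges weakly to $c^*$. Therefore
$$\|c^{(l)}-c^*\|_1=\int(c^{(l)}-c^*)(1-2\cdot\mathbf 1_{c^*=M})\to0 .\qquad∎$$

*Proof of Corollary 1.* With probability at least $1-\delta$, we have $Q_\infty(\alpha-\varepsilon)\le\widehat Q\le Q_M(\alpha)$. It is thus enough to show that $\lim_MQ_M(\alpha)\le Q_\infty(\alpha')$ for every $\alpha'\in(\alpha,1)$.

Let $y>Q_\infty(\alpha')$, and choose a copula $C$ with $C(h<y)\ge\alpha'$. Spread the mass of $C$ uniformly inside each cell of the grid of mesh $1/r$. This gives copulas $C^{(r)}\in\mathcal C_{r^d}$ that converge weakly to $C$. Each $F_j^{-1}$ has countably many jumps, so $h$ is continuous $C$-almost everywhere. Hence $C^{(r)}(h<y)>\alpha$ for some $r$, and $Q_M(\alpha)\le y$ for all $M\ge r^d$. ∎

*Proof of Corollary 2.* Under (A), the family $(c_\theta)$ is bounded by some $M\ge2$ and is compact for the uniform norm. Let $\mathcal N(t)$ be the size of a smallest $t$-net of this family, and put
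$$\omega=\inf_{t>0}\Big(2t+\mathcal N(t)\sqrt{M/m+M/n}\Big).$$
Then $\omega\to0$. Inequality (6) holds for all square-integrable functions. It gives $\mathbb E\max_\theta|\widehat G_\theta(y)-G_{C_\theta}(y)|\le\omega$ for every $y$.

As in (1), the minimum quantile $q$ is the $\alpha$-quantile of $\max_\theta G_{C_\theta}$. For $y<q$, we have $\max_\theta G_{C_\theta}(y)<\alpha$, so $\mathbb P(\widetilde Q\le y)\to0$. With probability at least $1-\sqrt\omega$, the maximal error at $y=q$ is at most $\sqrt\omega$. On this event, and once $\sqrt\omega<\alpha$,
$$\widetilde Q\le q\qquad\text{and}\qquad G_{C_{\widetilde\theta}}(q)\ge\alpha-2\sqrt\omega .$$
The map $\theta\mapsto G_{C_\theta}(q)$ is continuous on the compact set $\Theta$, and it is at least $\alpha$ exactly at the minimizers. This gives the statement on $\widetilde\theta$. ∎

## Appendix B. Proof of the lower bounds

We use models $\eta=1-f$, where $f$ takes the values $0$ and $1$. A correct answer equals $0$ if $V(f)\ge\alpha$, and equals $1$ if $V(f)<\alpha-\varepsilon$. An algorithm for the quantile therefore distinguishes these two cases. Coordinates on which $f$ does not depend leave $V(f)$ unchanged. So we may take $d=2$ in part (i) and $d=3$ in part (ii).

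### B.1 Dependence on the density bound

We use [6, Theorem 1], for bipartite graphs as in Section 4 of that paper:

> For every $\delta>0$ there is $\varepsilon>0$ such that any randomized algorithm that estimates the maximum matching size of a $k$-vertex bipartite graph within $\varepsilon k$, with probability at least $2/3$, makes $\Omega(k^{2-\delta})$ queries to the adjacency matrix.

*Proof of Theorem 2(i).* The upper bound is given by Theorem 1. For the lower bound, take a bipartite graph with $k$ vertices and maximum matching size $\nu$. Let $f$ be its adjacency matrix, seen as a step function on the $k\times k$ grid, and take $M=k$.

The cell masses of a copula, multiplied by $k$, form a doubly stochastic matrix. Conversely, every doubly stochastic matrix comes from an element of $\mathcal C_k$. By Birkhoff's theorem, $kV(f)$ is the largest number of ones of the adjacency matrix with no two in the same row or column. As the graph is bipartite, this number is $2\nu$.

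Run the quantile algorithm at the levels $2\varepsilon,3\varepsilon,\dots$ below $1$, taking a majority vote over $O(\log(1/\varepsilon))$ repetitions at each level. With probability at least $2/3$, this determines $V(f)$ within $\varepsilon$. The cited theorem then shows that $\sup_\alpha N(\alpha,\varepsilon,k,2)=\Omega(k^{2-\delta})$ for all $\varepsilon$ small enough in terms of $\delta$. ∎

### B.2 Dependence on the accuracy

We hide $k$ parameters in the model. Each of them has a very small effect on any single run, but the worst-case probability detects whether they exceed a threshold. Let $r$ be a large multiple of $4$, and put $k=2^{r/2}$ and $L=3r/4$.

**A sparse linear system.** Let $H$ be the orthogonal Walsh–Hadamard matrix of order $k$, whose entries are $\pm k^{-1/2}$. The fast transform writes $H=A_L\cdots A_1$, where the factors come in groups of three: two butterfly matrices, then $\frac12\mathrm{Id}$. A butterfly matrix has two nonzero entries, equal to $\pm1$, in each row, and is $\sqrt2$ times an orthogonal matrix. Thus $H_l=A_L\cdots A_{l+1}$ is an orthogonal matrix times a scalar in $[1/2,1]$, with $H_0=H$ and $H_L=\mathrm{Id}$.

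Consider $k(L+1)$ variables $\gamma=(\gamma^0,\dots,\gamma^L)$, with $\gamma^l\in\mathbb R^k$. Define linear forms $\ell_e(\gamma)$ of two kinds.

- The *inner* forms are the coordinates of $\sigma_l(\gamma^l-A_l\gamma^{l-1})$ for $1\le l\le L$. Here $\sigma_l=2$ if $A_l=\frac12\mathrm{Id}$, and $\sigma_l=1$ otherwise.
- The *outer* forms are the coordinates of $\gamma^L$.

Each form is a sum of three terms, not all equal, each of which is $0$ or a variable with a sign. For $z\in\mathbb R^k$, put $\beta_e(z)=z_i$ for the $i$th outer form, and $\beta_e(z)=-(H_l^\top z)_i/\sigma_l$ for the $i$th inner form of layer $l$. A telescoping sum gives
$$\sum_e\beta_e(z)\ell_e(\gamma)=\langle H^\top z,\gamma^0\rangle . \tag{9}$$

**Embedding in the cube.** Cut $J=(0,1/3)$ into $2k(L+1)+1$ intervals of equal length $s$, which is of order $1/(kr)$. Label them by $0$ and by the signed variables. A vector $\gamma$ then defines a step function $\Gamma$ on $J$, equal on each interval to the value of its label.

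Let the form $\ell_e$ have the terms $(a,b,c)$. Define $\phi_e$ on $J^3$ to be $1$ on the cubes labeled $(a,b,c)$, $(b,c,a)$ and $(c,a,b)$, to be $-1$ on the three cubes with the opposite labels, and to be $0$ elsewhere. The forms $\pm\ell_e$ are all distinct, so all these cubes are distinct. We have $\int\phi_e=0$.

The three marginals of $\phi_e$ are equal. They change sign with the label, and
$$\int\phi_e(u)\Gamma(u_j)\,du=2s^3\ell_e(\gamma).$$
Together with (9), this identifies the common marginal of $\sum_e\beta_e(z)\phi_e$. It is the step function associated with the vector
$$s^2\,(H^\top z,0,\dots,0). \tag{10}$$

Put $p_e=1$ for the inner forms and $p_e=p_*:=r^{-1}\cos(\pi/r)$ for the outer forms. On $J^3$, let
$$p=\sum_ep_e|\phi_e|,\qquad\chi_z=-1+p+\sum_e\beta_e(z)\phi_e .$$
Let $\bar\chi_z$ be the common marginal of $\chi_z$. Extend $\chi_z$ to $(0,1)^3$ by giving it the following values:

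- $0$ where exactly two coordinates are in $J$;
- $-\frac94\bar\chi_z(u_j)$ where $u_j$ is the only coordinate in $J$;
- $\frac{27}4\int_{J^3}\chi_z$ where no coordinate is in $J$.

Direct integration shows that the extension has zero marginals. So $c_z=1+\chi_z$ has uniform marginals, although it may take negative values. Finally, put
$$a_z=p\ \text{ on }J^3,\qquad a_z=c_z/2\ \text{ elsewhere}.$$

On $J^3$, the function $a_z$ does not depend on $z$. Elsewhere it is affine in $z$, and by (10) the coefficient of each $z_i$ is at most $\frac98s^2k^{-1/2}$ in absolute value. Since $|\chi_0|\le1$ on $J^3$, we have $|\chi_0|\le1/4$ off $J^3$. Hence $a_z\in[1/4,3/4]$ off $J^3$ for all $z\in[-1/r,1/r]^k$.

**Two priors.** Let the $z_i=r^{-1}\cos\vartheta_i$ be independent. Under prior $0$, the angle $\vartheta_i$ is uniform on the odd multiples of $\pi/r$ modulo $2\pi$. Under prior $1$, it is uniform on the even multiples. The two laws of $\cos\vartheta_i$ are symmetric, and their moments agree up to order $r-1$. Under prior $0$, we have $|z_i|\le p_*$. Under prior $1$, we have $|z_i|=1/r$ with probability $2/r$.

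Put $\Delta=12s^3k/r^5$, which is of order $k^{-2}r^{-8}$.

**Lemma 5.** *The following hold with probability tending to $1$ as $r\to\infty$.*

*(a) Under prior $0$, $0\le c_z\le2a_z$.*

*(b) Under prior $1$, there is a function $g(u)=\sum_{j=1}^3g_0(u_j)$ with $|g_0|\le1/3$ and $2\int a_zg_+\le\int g-\Delta$.*

*Proof.* Put $x_i=z_i\mathbf 1_{|z_i|=1/r}$. Each coordinate of $H_l^\top z$ or of $H_l^{-1}x$ is a linear combination of independent centered variables bounded by $1/r$, with coefficients of Euclidean norm at most $2$. By Hoeffding's inequality, all these coordinates lie in $[-1/6,1/6]$, except with probability at most $4k(L+1)e^{-r^2/288}\to0$. We work on this event.

(a) We have $|\beta_e(z)|\le p_e$ for every $e$. Hence $0\le c_z\le2p$ on $J^3$. Elsewhere, $c_z=2a_z$.

(b) Take $\gamma^l=H_l^{-1}x$. All inner forms vanish at $\gamma$, and $\gamma^L=x$. Let $g_0=\Gamma$ on $J$ and $g_0=1/3$ off $J$. Then $g\ge0$ off $J^3$, and $g=\ell_e(\gamma)\phi_e$ on the support of $\phi_e$. Since $\int c_zg=\int g$,
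$$2\int a_zg_+=\int g-\int_{J^3}c_zg+2\int_{J^3}pg_+=\int g-6s^3\big(\langle z,x\rangle-p_*\|x\|_1\big).$$
With probability tending to $1$, at least $k/r$ coordinates of $x$ are nonzero. Each of them contributes $r^{-2}(1-\cos(\pi/r))\ge2r^{-4}$ to the last bracket. ∎

**The random model.** Let $\alpha'=\alpha(1+\Delta/4)$ and $\rho=2/(M\alpha'^2)$. By the assumption on $M$, for large $r$ we have $\alpha'<1$, $\rho\le1$ and $(1-\alpha')^{-2}\le M$. Cut $(0,\alpha')^3$ into equal cubic cells, on each of which $a_z(u/\alpha')$ and $c_z(u/\alpha')$ are constant. Given $z$, let $f$ be equal to $1$ on each cell independently with probability $\rho\,a_z(u/\alpha')$. Let $f=0$ everywhere else.

**Lemma 6.** *Fix $z$, and let the mesh of the cells tend to $0$. In case (a) of Lemma 5, $V(f)\ge\alpha'-o(1)$. In case (b), $V(f)\le\alpha'(1-\Delta)+o(1)$. The error terms tend to $0$ in probability.*

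*Proof.* (a) On $(0,\alpha')^3$, put
$$c(u)=Mf(u)\,\frac{c_z(u/\alpha')}{2a_z(u/\alpha')},$$
with $0/0=0$. Put $c=(1-\alpha')^{-2}$ on $(\alpha',1)^3$, and $c=0$ elsewhere. Then $0\le c\le M$. On the first cube, $\mathbb Ec(u)=c_z(u/\alpha')/\alpha'^2$, so $\mathbb Ec$ is a copula density. The cells are independent, so in probability the three marginals of $c$ tend to $1$ in $L^2$ and $\int cf\to\alpha'$. We conclude by (4), in which $g$ is additive and $\|g\|_2\lesssim1$.

(b) For $c\in\mathcal C_M$, put $c'(u)=\alpha'^2(cf)(\alpha'u)$ on $(0,1)^3$. This function is at most $2f(\alpha'u)/\rho$. Its marginal densities are at most $1$, and its mass is $v=\int cf/\alpha'$. Since $|g_0|\le1/3$,
$$\int g-(1-v)\le\int c'g\le\frac2\rho\int f(\alpha'u)g_+(u)\,du .$$
The right side does not depend on $c$, and it tends in probability to $2\int a_zg_+\le\int g-\Delta$. Hence $v\le1-\Delta+o(1)$, uniformly in $c$. ∎

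**Lemma 7.** *For any algorithm with at most $r^2k/(84s^4)$ runs, the laws of the observations under the two priors are at $L^1$ distance at most $8/k$.*

*Proof.* By conditioning on its randomness, we may assume that the algorithm is deterministic. We may also assume that it never visits a cell twice. Fix $i$ and the coordinates of $z$ other than $z_i$. Let $\mathbb P_v$ be the law of the observations when $z_i=v/r$, for $|v|\le1$.

Given the past, the $t$th observed value of $f$ is a Bernoulli variable with parameter $\pi_t+v\delta_t$, where $\pi_t$ and $\delta_t$ depend only on the past. Either $\delta_t=0$, or
$$\pi_t\in[\rho/4,3/4]\qquad\text{and}\qquad|\delta_t|\le\tfrac98\rho s^2/(r\sqrt k).$$
The likelihood ratio $d\mathbb P_v/d\mathbb P_0$ is therefore a polynomial
$$\Lambda(v)=\prod_t(1+vX_t)=\sum_l\Lambda_lv^l .$$
Here $X_t=0$ if $\delta_t=0$, and otherwise $X_t$ equals $\delta_t/\pi_t$ or $-\delta_t/(1-\pi_t)$ according to the observed value. Under $\mathbb P_0$ and given the past, $X_t$ has mean $0$ and second moment at most $21s^4/(r^2k)$.

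For complex $v$ with $|v|=2$, the conditional mean of $|1+vX_t|^2$ is thus at most $1+84s^4/(r^2k)$. By the bound on the number of runs, $\mathbb E_0|\Lambda(v)|^2\le e$. Parseval's identity on this circle gives $\mathbb E_0|\Lambda_l|\le2^{1-l}$.

The two laws of $v$ are supported in $[-1,1]$ and have equal moments up to order $r-1$. The two corresponding mixtures of $\mathbb P_v$ are therefore at $L^1$ distance at most
$$2\sum_{l\ge r}2^{1-l}=8/k^2 .$$
We conclude by changing the laws of $z_1,\dots,z_k$ one at a time. ∎

*Proof of Theorem 2(ii).* Given a small $\varepsilon$, take the largest multiple $r$ of $4$ such that $\varepsilon\le\alpha\Delta/2$. Then $k^2$ is of order $\alpha/(\varepsilon r^8)$, and $r\lesssim\log(1/\varepsilon)$. Moreover, $\alpha'>\alpha$ and $\alpha'(1-\Delta)<\alpha-\varepsilon$.

Take the mesh small enough. By Lemmas 5 and 6, with probability at least $0.99$, we have $V(f)\ge\alpha$ under prior $0$ and $V(f)<\alpha-\varepsilon$ under prior $1$. A correct algorithm thus returns $0$ with probability at least $0.66$ under prior $0$, and at most $0.34$ under prior $1$. For large $k$, Lemma 7 shows that its number of runs exceeds
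$$\frac{r^2k}{84s^4}\gtrsim k^5r^6\gtrsim\frac{(\alpha/\varepsilon)^{5/2}}{\log^{14}(1/\varepsilon)} .\qquad∎$$
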